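# Best approximation of the empirical distribution function by polynomial distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babu, Canty and Chaubey smoothed the empirical distribution function of $n$ observations with a Bernstein polynomial, and showed that at degree $n$ the two stay within $O((n^{-1}\log n)^{3/4})$ of each other. We ask how close *any* polynomial distribution function of degree $m$ can come, however it is chosen from the data. For independent observations with a Lipschitz density on $[0,1]$, we find the almost sure order of the least uniform distance for $n^{2/5}\le m\le n^2$. At $m=n$ the distance is asymptotic in probability to $\log n/(2n\log\log n)$, and we obtain the second term as well. As the degree passes through higher powers of $n$, the distance descends in steps of $1/(2n)$. Each descent has an explicit limit law, governed by the largest eigenvalue of the Slepian–Pollak concentration problem. The least degree that attains the absolute minimum $1/(2n)$, divided by $n^2$, has a Fréchet limit.

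*MSC:* 62G30; 62G05; 41A29

*Keywords:* Bernstein estimator; Kolmogorov distance; Monotone interpolation; Prolate spheroidal eigenvalue

## 1. Introduction

Polynomials have long served as smooth estimators on a compact interval. Vitale (1975) estimated a density by Bernstein polynomials, and Babu et al. (2002) did the same for a distribution function. Ouimet (2021) surveys the subsequent work.

Let $X_1,X_2,\dots$ be independent, with a common Lipschitz density $f$ on $[0,1]$. This assumption is in force throughout. Let $F_n$ be the empirical distribution function of the first $n$ observations, and let $\|\cdot\|$ be the supremum norm. The estimator of Babu et al. is

$$\tilde F_{n,m}(x)=\sum_{k=0}^mF_n(k/m)\binom mkx^k(1-x)^{m-k}.$$

It is a polynomial, it is a genuine distribution function, and it lies close enough to $F_n$ to inherit its first order behaviour. Their Theorem 2.2 states that, for $n^{2/3}\le m\le(n/\log n)^2$,

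$$\|\tilde F_{n,m}-F_n\|=O\big((n^{-1}\log n)^{1/2}(m^{-1}\log m)^{1/4}\big)\quad\text{a.s.}\tag{1.1}$$

Ouimet (2021) obtained the same rate on the simplex. Other authors fit the coefficients to the data (Turnbull and Ghosh, 2014; Guan, 2016). This raises the question of how far (1.1) can be improved by any choice of polynomial.

Let $\mathcal P_m$ consist of the polynomials $G$ of degree at most $m$ that are non-decreasing on $[0,1]$, with $G(0)=0$ and $G(1)=1$. Put

$$E_{n,m}=\min_{G\in\mathcal P_m}\|G-F_n\|.$$

In terms of the order statistics,

$$\|G-F_n\|=\frac1{2n}+\max_i\Big|G(X_{(i)})-\frac{i-1/2}{n}\Big|.\tag{1.2}$$

Hence $E_{n,m}\ge1/(2n)$. Let $D_n$ be the least degree for which equality holds, that is, the least degree of a polynomial distribution function through the midpoints of all the jumps of $F_n$. With $g^*=\max f(x)\sqrt{x(1-x)}$, our results include the following.

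| Degree | Behaviour of $E_{n,m}$ |
|---|---|
| $n^{2/5}\le m\le n/\log n$ | exact order $\{\log n/(nm)\}^{1/2}$, a.s. |
| $m=n$ | $\log n\,/\,[2n\{\log\log n-\log(\pi g^*)+o_P(1)\}]$ |
| $n^{(k+1)/k}\ll m\ll n^{k/(k-1)}$, $k=2,3,\dots$ | $(k+o_P(1))/(2n)$ |
| $m\gg n^2$ | exactly $1/(2n)$, with probability tending to one |

We also find the limit law of $nE_{n,m}$ at each critical degree $m\sim tn^{k/(k-1)}$, and that of $D_n/n^2$.

The closest earlier work is in approximation theory. Monotone interpolating polynomials exist by theorems of Wolibner (1951) and Young (1967). Passow and Raymon (1975) and Iliev (1980) estimated their degree up to constant factors. Since the smallest spacing of a sample is of order $n^{-2}$, such estimates point to the order $n^2$ for $D_n$, but they give neither the constant nor the law. Likewise, the upper half of Theorem 2.1 below is what one expects from monotone Jackson theorems (DeVore and Yu, 1985) and the oscillation behaviour of $F_n$ (Stute, 1982; Mason et al., 1983). We know of no earlier matching lower bounds, sharp constants or limit laws for $E_{n,m}$ or $D_n$.

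The constants come from a classical extremal problem. By the *spectrum* of a function $q$ we mean the support of $\hat q(u)=\int q(s)\mathrm e^{-ius}\,ds$. Let $\Lambda(h)$ be the largest eigenvalue of the integral operator on $L^2[-h/2,h/2]$ with kernel $\sin((s-t)/2)/\{\pi(s-t)\}$. In the usual notation for prolate spheroidal functions, $\Lambda(h)=\lambda_0(h/4)$.

**Theorem 1.1** (Slepian and Pollak, 1961). *The function $\Lambda$ increases continuously and strictly from $0$ to $1$. If $q\ge0$ is integrable with spectrum in $[-\sigma,\sigma]$, then for every bounded interval $I$,*

$$\int_Iq\le\Lambda(\sigma|I|)\int_{\mathbb R}q.\tag{1.3}$$

*For each $I$, equality holds for some $q\ne0$.*

Slepian and Pollak treat $q=|\phi|^2$, where $\phi\in L^2$ has spectrum in $[-\sigma/2,\sigma/2]$. Every $q$ in the theorem has this form, by the Fejér–Riesz–Akhiezer factorization (Boas, 1954, Section 7.5). The operator has trace $h/(2\pi)$, so $\Lambda(h)\le h/(2\pi)$. Consequently $q\le(\sigma/2\pi)\int q$, and $\Lambda$ is Lipschitz.

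To see why $\Lambda$ should matter, consider an isolated cluster of $k$ observations, and suppose that $\|G-F_n\|\le z/(2n)$. Then $nG$ rises by at least $k-z$ across the cluster, and by at most $k+z$ over a long interval around it. So $G'$ concentrates a fraction $(k-z)/(k+z)$ of its local mass on the cluster, and (1.3) limits this fraction. The next three sections show that local obstructions determine $E_{n,m}$.

## 2. Asymptotic order of $E_{n,m}$

We write $L=\log n$, and $m=m_n$ is a non-random sequence. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$.

Substitute $x=\sin^2(\theta/2)$. The observations then have the density

$$g(\theta)=\tfrac12f(\sin^2(\theta/2))\sin\theta,\qquad0\le\theta\le\pi.$$

Extended by zero, $g$ is Lipschitz on $\mathbb R$, and its maximum is $g^*$. We work on the scale $s=m\theta\in[0,\pi m]$, where the ordered sample is $s_1<\dots<s_n$.

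A non-decreasing function and its measure are denoted by the same letter. Put $N(s)=\#\{i:s_i\le s\}$. Its mean $\bar N$ has density $(n/m)g(s/m)$. Let $\mathcal Q$ be the set of functions $G(\sin^2(s/2m))$ with $G\in\mathcal P_m$, continued as constants outside $[0,\pi m]$. Define

$$Z=2nE_{n,m}=2\min_{V\in n\mathcal Q}\|V-N\|.$$

A minimizer $V$ satisfies

$$|V(I)-N(I)|\le Z\quad\text{for every interval }I.\tag{2.1}$$

For $0\le a\le\pi m$, let $d(a)=1+\min(a,\pi m-a)$. Since $g(\theta)\le C\min(\theta,\pi-\theta)$,

$$P\big(\min_id(s_i)\ge mn^{-3/5}\big)\to1.\tag{2.2}$$

Finally, put

$$r(\mu)=\begin{cases}(\mu L)^{1/2},&\mu\ge L,\\ L/\log(\mathrm eL/\mu),&0<\mu\le L.\end{cases}$$

**Theorem 2.1.** *There are constants $0<c<C$, depending only on $f$, such that if $n^{2/5}\le m\le n^2$, then a.s. for all large $n$,*

$$c\,r(n/m)\le nE_{n,m}\le C\,r(n/m).$$

The proof rests on some lemmas, which also serve the later sections. A *kernel* is an even, non-negative Schwartz function $\psi$ with integral one and spectrum in $[-1,1]$. Its distribution function is written $\Psi$. By Theorem 1.1 and Bernstein's inequality for derivatives, $\psi$ and $|\psi'|$ are at most $1/(2\pi)$.

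Fix a multiple $\chi$ of a kernel with $\chi\le\chi(0)=1$. For example, one may normalize the squared Fourier transform of a smooth, even, non-negative function supported in $[-1/2,1/2]$. If $q\ge0$ is integrable with spectrum in $[-1,1]$, then $q((1-\eta)s)\chi(\eta s)$ becomes a kernel after symmetrization and normalization. Take for $q$ an extremal function of (1.3), or the function $(1-\cos s)/(\pi s^2)$, and let $\eta\to0$. This shows that

$$\sup_\psi\int_{-h/2}^{h/2}\psi=\Lambda(h),\qquad\sup_\psi\psi(0)=\frac1{2\pi}.\tag{2.3}$$

**Lemma 2.1.** *Let $\psi$ be a kernel. For each $a\in[0,\pi m]$ there is a $Q_a\in\mathcal Q$ such that*

$$|Q_a(s)-\Psi(s-a)|\le\frac{C}{d(a)(1+|s-a|)^2},\qquad s\in\mathbb R,\tag{2.4}$$

*where $C$ depends only on $\psi$.*

**Proof.** Put $v(t)=m|\sin(t/m)|$ and $\nu=\int v(t)\psi(t-a)\,dt$. Let $T$ have density $v(t)\psi(t-a)/\nu$, and let $Q_a$ be the distribution function of $T'=\operatorname{dist}(T,2\pi m\mathbb Z)$. Its density on $[0,\pi m]$ is

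$$\frac m\nu\sin(s/m)\sum_{j\in\mathbb Z}\{\psi(s-a+2\pi mj)+\psi(-s-a+2\pi mj)\}.$$

By Poisson summation, the sum is an even trigonometric polynomial in $s/m$ of degree at most $m-1$. It is therefore a polynomial of degree at most $m-1$ in $x$. As $dx/ds=\sin(s/m)/(2m)$, we have $Q_a\in\mathcal Q$.

The function $v$ is 1-Lipschitz, so $|\nu-v(a)|\le C$. For small $c$, the set $\{v<c\}$ carries at most half the mass of $\psi(\cdot-a)$, so $\nu$ is bounded away from zero. Hence $\nu\ge c\,d(a)$ and

$$|v(t)/\nu-1|\le C(1+|t-a|)/d(a).$$

Integrating over the half-line from $s$ that points away from $a$ gives (2.4) with $P(T\le s)$ in place of $Q_a(s)$.

Now $T'=T$ when $T\in[0,\pi m]$, and always $|T'-a|\le|T-a|$. So the events $\{T\le s\}$ and $\{T'\le s\}$ can differ only when $|T-a|\ge u:=\max(d(a)-1,|s-a|)$. This has probability at most $C(1+u)^{-3}$. □

For a measure $\xi$ of mass $n$ on $[0,\pi m]$, define

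$$S\xi(s)=\int\Psi(s-a)\,d\xi(a)=\int\xi(s-u)\psi(u)\,du,\qquad\tilde S\xi=\int Q_a\,d\xi(a).$$

Then $\tilde S\xi\in n\mathcal Q$, and (2.4) gives

$$\|\tilde S\xi-S\xi\|\le C\sup_{|J|=1}\int_J\frac{d\xi(a)}{d(a)},\tag{2.5}$$

where $J$ ranges over intervals. The next lemma transfers (1.3) to polynomials.

**Lemma 2.2.** *Let $V\in n\mathcal Q$ satisfy $V(J)\le M$ for all unit intervals $J$. Let $I$ be an interval with centre $a$ and length $h\le h_0$. If $R\ge R_0$ and $d(a)\ge R^2$, then*

$$V(I)\le\{\Lambda(h)+CR^{-1/2}\}\,V([a-R,a+R])+CM/R.$$

*Here $R_0$ and $C$ depend only on $h_0$.*

**Proof.** Let $p$ be the odd trigonometric polynomial that equals $V'$ on $[0,\pi m]$. Then $p(s)\sin(s/m)\ge0$ on $\mathbb R$, and $\int_J|p|\le2M$ for every unit interval $J$. The function

$$q(s)=p(s)\,\frac{\sin(s/m)}{\sin(a/m)}\,\chi\Big(\frac{s-a}{\sqrt R}\Big)$$

is non-negative and integrable. Its spectrum lies in $[-\sigma,\sigma]$, where $\sigma=1+1/m+R^{-1/2}\le1+CR^{-1/2}$.

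The ratio of sines differs from one by at most $C|s-a|/R^2$. Thus $q\ge(1-CR^{-1/2})p$ on $I$, and $q\le(1+C/R)p$ on $[a-R,a+R]$. Since $\chi(u)\le Cu^{-6}$, the integral of $q$ outside the latter interval is at most $CMR^3\sum_{j\ge R-1}j^{-5}\le CM/R$. Now apply (1.3) and the Lipschitz property of $\Lambda$. □

We use three standard facts about counts. Let $H(\mu,u)=(\mu+u)\log(1+u/\mu)-u$. If $\bar N(I)\le\mu$, the inequality of Bennett (1962) gives

$$P(|N(I)-\bar N(I)|>u)\le2\mathrm e^{-H(\mu,u)}.\tag{2.6}$$

If $\bar N(I)=\mu$, and the integer $j\ge1$ satisfies $\mu\le j\le n/2$ and $(j-\mu)^2\le n$, then Stirling's formula gives

$$P(N(I)=j)\ge cj^{-1/2}\mathrm e^{-H(\mu,j-\mu)}=cj^{-1/2}\mathrm e^{-\mu}(\mathrm e\mu/j)^j.\tag{2.7}$$

For disjoint intervals $I_l$, the multinomial inequality of Mallows (1968) gives

$$P\big(\max_lN(I_l)<j\big)\le\prod_lP(N(I_l)<j)\le\exp\Big\{-\sum_lP(N(I_l)=j)\Big\}.\tag{2.8}$$

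The following is a crude form of the oscillation theorems cited in Section 1. We include a proof because $m_n$ is arbitrary.

**Lemma 2.3.** *Let $n^{2/5}\le m\le n^2$, $r=r(n/m)$ and $\omega(h)=\sup_{|I|\le h}|N(I)-\bar N(I)|$. There are constants $c_1,C_1>0$, depending only on $f$, such that for each fixed $h\in(0,1]$, a.s. for all large $n$,*

$$\omega(1)\le C_1r,\qquad\omega(h)\ge c_1h^{1/2}r.$$

**Proof.** The function $H(\mu,u)$ is convex in $u$, and lies between $\frac12u\log(1+u/\mu)$ and $u\log(1+u/\mu)$. Hence $cL\le H(\mu,r(\mu))\le CL$ for all $\mu>0$. Also $r(\cdot)$ is increasing, $r(h\mu)\ge\frac12h^{1/2}r(\mu)$ for $h\le1$, and $r\ge c$ because $m\le n^2$.

Apply (2.6), with $u$ a large multiple of $r$, to the $O(n^4)$ intervals of length at most 3 that meet $[0,\pi m]$ and have end points in $n^{-1}\mathbb Z$. Each grid cell has $\bar N$-mass at most $g^*$. The first assertion follows by monotonicity and the Borel–Cantelli lemma.

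For the second, the region where $g\ge g^*/2$ contains at least $cm$ disjoint intervals of length at most $h$, each with $\bar N$-mass $\mu=g^*hn/(2m)$. Let $u=c'r(\mu)$, where the absolute constant $c'$ is so small that $H(\mu,u)\le L/20$. It suffices to show that $\omega(h)\ge u/2$. This is clear if $u\le2$, since $N$ has unit atoms.

If $u>2$, let $j=\lfloor\mu+u\rfloor\ge\mu+u/2$. Then $j=O(n^{3/5})$, so the probability in (2.7) is at least $cn^{-7/20}$. By (2.8), some interval holds at least $j$ points, except with probability $\exp(-cn^{1/20})$. These probabilities are summable. □

**Proof of Theorem 2.1.** Fix a kernel. The density of $\bar N$ is at most $Cn\,d(s)/m^2$ and has Lipschitz constant at most $Cn/m^2$. Since $\psi$ is even, $\|S\bar N-\bar N\|\le Cn/m^2$. By (2.5),

$$b:=\|\tilde S\bar N-\bar N\|\le Cn/m^2=o(r).$$

Since $N(J)\le\bar N(J)+\omega(1)$ for unit intervals, (2.5) also gives $\|\tilde SN-SN\|\le C\{n/m^2+\omega(1)\}$. Moreover,

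$$\|SN-N\|\le\omega(1)\int(1+|u|)\psi(u)\,du+Cn/m^2.$$

The upper bound now follows from Lemma 2.3.

For the lower bound, let $V$ be a minimizer, and extend $T=V-\tilde S\bar N$ from $[0,\pi m]$ as an even trigonometric polynomial. Its spectrum lies in $[-1,1]$. Its increments over intervals of length at most one are bounded by $B=Z+2b+\omega(1)$. Choose a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-1,1]$. Then

$$T'(s)=\int\{T(s-u)-T(s)\}\zeta'(u)\,du,$$

so $\|T'\|\le CB$. Therefore $\omega(h)\le Z+2b+ChB$, and Lemma 2.3 yields

$$(c_1h^{1/2}-CC_1h)\,r\le(1+C)(Z+2b).$$

A sufficiently small fixed $h$ completes the proof. □

**Remark 2.1.** The accuracy $(n^{-1}\log n)^{3/4}$, which (1.1) provides at degree $n$, is thus attainable at a degree of order $(n/\log n)^{1/2}$, and at no smaller order.

## 3. Asymptotic expansion of $E_{n,m}$

For degrees near $n$ we can identify two terms. In this section we put

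$$\ell=\log\frac{m\log n}{\pi g^*n},\qquad\kappa=\frac L\ell,\qquad\lambda=\frac{g^*n}m=\frac{L\mathrm e^{-\ell}}\pi.$$

Thus $\lambda$ is the maximum density of $\bar N$.

**Theorem 3.1.** *Suppose that $\ell\to\infty$ and $\ell=o(\log n)$. For every $\delta>0$, with probability tending to one,*

$$\frac{\log n}{\ell+\delta}\le2nE_{n,m}\le1+\frac{\log n}{\ell-\delta}.\tag{3.1}$$

*In particular,*

$$E_{n,n}=\frac{\log n}{2n\{\log\log n-\log(\pi g^*)+o_P(1)\}}.\tag{3.2}$$

For the upper bound we pull mass from neighbouring observations into each of the densest clusters, nearly doubling its weight, and then smooth. Moving the data before smoothing recalls the data sharpening of Choi and Hall (1999), although the rule and its purpose are different here. The first lemma is deterministic.

**Lemma 3.1.** *Let $0<\eta\le1/20$ and $\varepsilon=\eta^2/4$, and let $\psi$ be a kernel with $\psi(0)\ge(1-\eta)/(2\pi)$. Let $y\ge1$, and let $R$ be sufficiently large in terms of $\psi$. Suppose that the following hold for all intervals $J,J'$ of length at most $6R$ and all intervals $I$ of length at most one.*

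(a) *$N(J\cup J')\le(1+\varepsilon)y$ if at most $10y$ sample points lie between $J$ and $J'$. The case $J=J'$ is included.*

(b) *$N(J)\le y/2$ if at most $10y$ sample points lie to the left of $J$, or at most $10y$ to its right.*

(c) *$N(I)\le y+(1-5\eta)y|I|/\pi$.*

*Then there is a measure $\xi$ of mass $n$ on $[s_1-1,s_n+1]$ such that $\|\xi-N\|\le2y$ and*

$$\|S\xi-N\|\le y/2+Cy/R,$$

*where $C$ depends only on $\psi$.*

**Proof.** Since $|\psi'|\le1/(2\pi)$,

$$\psi(u)\ge(1-3\eta)/(2\pi)\ge1/8\qquad\text{for }|u|\le2\eta.\tag{3.3}$$

Call a closed interval of length $\eta$ *heavy* if it holds more than $(1-\eta)y$ points. Select a maximal family of disjoint heavy intervals. By (a) and (b), more than $10y$ points separate each selected interval from any other, and from each end of the sample.

*The fit near a heavy interval.* Let $K$ be a selected interval with centre $a$. Put

$$W=[a-3R,a+3R],\qquad w=(2-4\eta)y,\qquad A(s)=w\Psi(s-a).$$

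We claim that

$$|A(I)-N(I)|\le y\qquad\text{for every interval }I\subset W.\tag{3.4}$$

If $I\supset K$, then $A(I)-N(I)\le w-(1-\eta)y<y$. Otherwise $A(I)\le w\{1/2+\eta/(4\pi)\}<y$.

In the other direction we may assume that $N(I)>y$. Then $I$ meets $K$, by (a). If $|I|\le\eta$, then (3.3) gives $A(I)\ge(1-5\eta)y|I|/\pi$, and (c) applies. If $|I|>\eta$, then (3.3) and (a) give

$$A(I)\ge(1-5\eta)\eta y/\pi\ge\varepsilon y\ge N(I)-y.$$

This proves (3.4). Hence there is a constant $\alpha$ such that

$$|\alpha+A(s)-N(s)|\le y/2,\qquad s\in W.\tag{3.5}$$

Let $\beta=\alpha+w$. Taking $s=a\pm2R$ in (3.5), we get

$$\alpha\ge N(a-2R)-y/2-Cy/R,\qquad\beta\le N(a+2R)+y/2+Cy/R.\tag{3.6}$$

As $w\ge1.8y$ and $N(W)\le(1+\varepsilon)y$, it follows that $\alpha<N(s)<\beta$ throughout $W$. In particular, $[\alpha,\beta]$ lies within $2y$ of $N(a)$. The ranges $[\alpha,\beta]$ of the selected intervals therefore lie in $(0,n)$ and are more than $6y$ apart.

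*The measure $\xi$.* If $N(s)$ belongs to none of these ranges, put $\xi(s)=N(s)$. If it belongs to the range $[\alpha,\beta]$ attached to the centre $a$, put $\xi(s)=\alpha$ for $s<a$ and $\xi(s)=\beta$ for $s\ge a$. Then $\xi$ is non-decreasing, has the stated mass and support, and satisfies $\|\xi-N\|\le2y$.

By (a), $|\xi(s-u)-N(s)|\le Cy(1+|u|/R)$. Hence

$$S\xi(s)-N(s)=\int_{-R}^R\{\xi(s-u)-N(s)\}\psi(u)\,du+O(y/R).\tag{3.7}$$

Fix $s$ and put $J=[s-R,s+R]$. There are three cases.

*Case 1: $|s-a|\le2R$ for some centre $a$.* Then $J\subset W$, where $\xi$ has a single jump from $\alpha$ to $\beta$. So $S\xi(s)=\alpha+A(s)+O(y/R)$, and (3.5) applies.

*Case 2: no centre is within $2R$ of $s$, and $\xi=N$ on $J$.* By maximality, neither $[s,s+\eta]$ nor $[s-\eta,s]$ is heavy. Put $\tau=1/2-\Psi(-\eta)\ge\eta/8$. The integral in (3.7) is at most

$$\sum_{s<s_i\le s+R}\Psi(s-s_i)\le(\tfrac12-\tau)(1+\varepsilon)y+\tau(1-\eta)y\le\frac y2+\frac{\varepsilon y}2-\tau\eta y\le\frac y2.$$

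In the same way it is at least $-y/2$.

*Case 3: no centre is within $2R$ of $s$, and $\xi\ne N$ somewhere on $J$.* Then $N$ takes a value on $J$ in the range $[\alpha,\beta]$ of some selected $K$. The intervals $J$ and $K$ are disjoint, with at most $2y$ points between them. So (a) gives $N(J)\le(\eta+\varepsilon)y\le y/2$, and no other range is met on $J$. Thus on $J$ we have $\xi=\max(N,\beta)$ if $s>a$, and $\xi=\min(N,\alpha)$ if $s<a$. By (3.6), $|\xi(t)-N(s)|\le y/2+Cy/R$ for all $t\in J$, and (3.7) applies. □

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, fix $\eta\in(0,1/20]$ and let*

$$R=\ell^3,\qquad y_0=L/(\ell-8\eta),\qquad y=y_0+1.$$

*Then* (a), (b) *and* (c) *hold with probability tending to one.*

**Proof.** We have $m=n^{1+o(1)}$, $\kappa\to\infty$ and $\kappa\le y\sim\kappa$. The points $\bar N(s_i)$ form an ordered uniform sample from $[0,n]$. By Chernoff's bound, with probability tending to one every subinterval of $[0,n]$ of length $L^2$ holds more than $10y$ of them. Assume this event.

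Cut $[0,n]$ into cells of length $6R\lambda$, the last possibly shorter. An interval of length at most $6R$ is mapped by $\bar N$ into two adjacent cells. So a set $J\cup J'$ as in (a) is mapped into one of $n^{1+o(1)}$ fixed unions of at most four cells. An interval as in (b) is mapped into one of $n^{o(1)}$ such unions. For fixed $u>0$, a given union holds at least $u\kappa$ points with probability at most

$$\{24\mathrm eR\lambda/(u\kappa)\}^{u\kappa}=n^{-u+o(1)}.$$

The choices $u=1+\varepsilon$ and $u=1/2$ prove (a) and (b).

Suppose that (a) holds and (c) fails. Then there is an integer $j=y_0(1+v)$, with $0<v\le1$, such that some $j+1$ points lie within a length

$$h=\pi v\mathrm e^{6\eta}\ge\pi v/(1-5\eta).$$

For given $j$, this has probability at most $n(\lambda h)^j/j!\le n(\mathrm e\lambda h/j)^j$. With $u=\ell v$, we have $\mathrm e\lambda h/j\le u\,\mathrm e^{1-\ell+6\eta}$. Put $\vartheta=(2+\log\ell)/\ell$, which tends to zero. For large $n$, uniformly in $v$,

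$$\begin{aligned}(1+v)(\ell-1-6\eta-\log u)&\ge\ell-6\eta+(1-\vartheta)u-1-\log u\\&\ge\ell-6\eta+\log(1-\vartheta)\ge\ell-7\eta.\end{aligned}$$

The probability is therefore at most $\exp\{L-y_0(\ell-7\eta)\}=\mathrm e^{-\eta y_0}$. There are at most $2y_0$ values of $j$, and $y_0\mathrm e^{-\eta y_0}\to0$. □

**Proof of Theorem 3.1.** Fix $\eta\le1/20$ with $8\eta<\delta$, and take $R$ and $y$ from Lemma 3.2. By (2.3), a kernel as in Lemma 3.1 exists. The resulting measure $\xi$ gives mass $O(y)$ to each unit interval. So (2.2) and (2.5) give $\|\tilde S\xi-S\xi\|=O(y/R)$ with probability tending to one. Hence $Z\le y+O(y/R)$. Since $y/R=o(L/\ell^2)$, the upper bound in (3.1) follows.

For the lower bound, let $h=\pi/\ell$. The region where $g\ge\mathrm e^{-\eta}g^*$ contains at least $cm/h\ge cn\mathrm e^\ell/\kappa$ disjoint intervals of length at most $h$, each with $\bar N$-mass

$$\mu=\mathrm e^{-\eta}\lambda h=\kappa\mathrm e^{-\ell-\eta}.$$

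Their centres satisfy $d(a)\ge cm$. Let $j=\lfloor L/(\ell-1+2\eta)\rfloor\sim\kappa$. By (2.7), the expected number of these intervals that hold exactly $j+1$ points is at least

$$\exp\{L+\ell-(j+1)(\ell-1+\eta)-o(\kappa)\}\ge\exp\{\eta j-o(\kappa)\}\to\infty.$$

By (2.8), with probability tending to one some such interval $I$, with centre $a$, has $N(I)\ge j+1$.

Let $V$ be a minimizer. By (2.1), condition (a) and the upper bound just proved, $V$ gives mass at most $(2+\eta)\kappa$ to every interval of length $2R$. Since $\Lambda(h)\le1/(2\ell)$, Lemma 2.2 gives, for large $n$,

$$V(I)\le\Big(\frac1{2\ell}+\frac C{\ell^{3/2}}\Big)(2+\eta)\kappa+\frac{C\kappa}{\ell^3}\le(1+\eta)\frac L{\ell^2}.$$

Consequently,

$$Z\ge N(I)-V(I)\ge\frac L{\ell-1+2\eta}-(1+\eta)\frac L{\ell^2}=\frac L{\ell+3\eta+o(1)}.$$

This proves (3.1). When $m=n$ we have $L/\ell^2\to\infty$, so the additive 1 is negligible and (3.2) follows. □

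## 4. Limit distributions of $E_{n,m}$ and $D_n$

At still higher degrees, clusters of bounded size decide the distance. For an integer $k\ge2$ and $0<z<k$, define

$$\gamma_k=\int_0^\pi g^k=\int_0^1f(x)^k\{x(1-x)\}^{(k-1)/2}\,dx,\qquad h_k(z)=\Lambda^{-1}\Big(\frac{k-z}{k+z}\Big).$$

**Theorem 4.1.** *Let $k\ge2$ be an integer. If $m/n^{k/(k-1)}\to t\in(0,\infty)$, then*

$$P(2nE_{n,m}\le z)\to\begin{cases}0,&z<k-1,\\[2pt] \exp\Big\{-\dfrac{\gamma_k}{(k-1)!}\Big(\dfrac{h_k(z)}t\Big)^{k-1}\Big\},&k-1<z<k,\\[6pt] 1,&z\ge k.\end{cases}\tag{4.1}$$

*If $m/n^{(k+1)/k}\to\infty$ and $m/n^{k/(k-1)}\to0$, then $2nE_{n,m}\to k$ in probability.*

The limit law in (4.1) has an atom at $k-1$. For $k=2$, the next theorem shows that this atom corresponds to exact interpolation.

**Theorem 4.2.** *Let $h_*$ be the solution of $\Lambda(h_*)=1/3$. For every $t>0$,*

$$P(D_n\le tn^2)\to\exp\Big\{-\frac{h_*}t\int_0^1f(x)^2\sqrt{x(1-x)}\,dx\Big\}.\tag{4.2}$$

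Both proofs use the same two lemmas. Let $\Delta_k=\min_i(s_{i+k-1}-s_i)$, so that $\Delta_1=0$. Note that $\Delta_k/m$ does not depend on $m$. The first lemma is a Poisson limit of the kind studied by Silverman and Brown (1978).

**Lemma 4.1.** *For $k\ge2$ and $u>0$,*

$$P\big(n^{k/(k-1)}\Delta_k/m>u\big)\to\exp\{-\gamma_ku^{k-1}/(k-1)!\}.$$

**Proof.** Let $Y$ count the $k$-subsets of the sample whose diameter on the $\theta$ scale is at most $\tau=un^{-k/(k-1)}$. Its mean is

$$\mu_n=k\binom nk\int g(\theta)\Big(\int_\theta^{\theta+\tau}g\Big)^{k-1}d\theta\to\frac{\gamma_ku^{k-1}}{(k-1)!}.$$

The indicator for a subset is independent of the family of indicators for the subsets disjoint from it. By Theorem 1 of Arratia et al. (1989), $|P(Y=0)-\mathrm e^{-\mu_n}|\le b_1+b_2$. Here $b_1$ sums the products of the two probabilities over intersecting pairs of subsets, and $b_2$ sums the joint probabilities over distinct intersecting pairs. We have $b_1=O(1/n)$ and

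$$b_2=O\Big(\sum_{j=1}^{k-1}n^{2k-j}\tau^{2k-j-1}\Big)=O(n\tau)\to0.\qquad\square$$

Now let $m\sim tn^{k/(k-1)}$ and $R=n^{1/k^2}$. With $s_0=0$ and $s_{n+1}=\pi m$, call $J_i=[s_i,s_{i+1}]$, $0\le i\le n$, a *gap*. A gap is *short* if its length is at most $R$, and *long* otherwise. Let $\Omega_n$ be the event on which

- no $5k$ consecutive gaps include $k$ short ones;
- the first $5k$ and the last $5k$ gaps are long;
- $\min_id(s_i)\ge mn^{-3/5}$.

Any $j$ uniform spacings have joint density at most $n^j$. So $j$ given gaps are all short with probability at most $(g^*nR/m)^j$. Since $n(nR/m)^k=O(n^{1/k-1/(k-1)})$, this and (2.2) show that $P(\Omega_n)\to1$.

A *run* is a maximal set of consecutive sample points joined by short gaps. On $\Omega_n$ each run has at most $k$ points. A run with exactly $k$ points is called *full*. It has at least $2k$ runs of one point immediately on either side.

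**Lemma 4.2.** *Let $k-1\le z<k$ and $h>h_k(z)$. On $\Omega_n\cap\{\Delta_k\ge h\}$ we have $Z\le z+o(1)$, where the $o(1)$ term is non-random.*

**Proof.** By (2.3), there is a kernel with

$$q_0:=\int_{-h/2}^{h/2}\psi>\frac{k-z}{k+z}.$$

We assign to each run $s_{i+1},\dots,s_{i+j}$ a lower level $\alpha$ and an upper level $\beta$. If $j<k$, both are $i+j/2$. For a full run with midpoint $a$, put

$$q=\Psi(s_{i+k}-a)-\Psi(s_{i+1}-a)\ge q_0,\qquad w=\frac{k-z}q<k+z,$$

and set

$$\alpha=i+\frac{k-w}2,\qquad\beta=i+\frac{k+w}2.$$

Among the $k$ single points that follow a full run, raise to $\beta$ any level below $\beta$. Among the $k$ that precede it, lower to $\alpha$ any level above $\alpha$. Since $\alpha>i-z/2$ and $\beta<i+k+z/2$, the outermost of these points are unaffected. The levels are now non-decreasing from left to right.

Define a measure $\xi$ as follows. At the midpoint of each full run place its mass $w$. At the midpoint of each long gap place the difference between the levels on its two sides, using the levels $0$ and $n$ at the ends. Then $\xi$ is non-negative and has mass $n$. Its atoms are bounded, are at least $R/2$ apart, and sit at points where $d\ge mn^{-3/5}/2$. By (2.5), $V=\tilde S\xi$ satisfies $\|V-S\xi\|=o(1)$.

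Also $n\Psi(-R/2)\to0$. Hence, uniformly and up to $o(1)$, the value of $V$ on a run that is not full is the level of that run, and on a full run it is $\alpha+w\Psi(s-a)$. By (1.2), it remains to check that this value at each $s_l$ is within $(z-1)/2$ of $l-1/2$.

On a run of $j<k$ points whose level was not changed, the deviation is at most $(j-1)/2\le(z-1)/2$. At a raised point we have $l\ge i+k+1$, so $0<\beta-(l-1/2)<(z-1)/2$. Lowered points are symmetric.

On a full run the values increase from $i+z/2$ to $i+k-z/2$, because $wq=k-z$. The deviation at the first and last points is thus exactly $(z-1)/2$. At an intermediate point it is at most $(k-z)/2+(k-3)/2$. This does not exceed $(z-1)/2$, since $z\ge k-1$. □

**Proof of Theorem 4.1.** Let $j\in\{k-1,k\}$, fix $h>0$, and consider the event $\Omega_n\cap\{\Delta_j\le h\}$. Let $I$ be an interval of length at most $h$ spanned by $j$ sample points, and let $a$ be its centre. For large $n$ we have $d(a)\ge R^2$.

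The sample points in $[a-R,a+R]$ belong to one run, as do those in any unit interval. By (2.1), a minimizer $V$ gives mass at most $k+Z$ to each of these intervals, while $V(I)\ge j-Z$. Lemma 2.2 yields

$$j-Z\le\{\Lambda(h)+o(1)\}(k+Z).\tag{4.3}$$

We have $\Delta_{k-1}\to0$ in probability, trivially if $k=2$ and by Lemma 4.1 otherwise. Taking $j=k-1$ and $h$ arbitrarily small in (4.3) proves the first line of (4.1).

Now let $k-1<z<k$. If $h<h_k(z)$, then (4.3) with $j=k$ shows that $Z>z$ on $\Omega_n\cap\{\Delta_k\le h\}$ for large $n$. If $h>h_k(z)$, then Lemma 4.2, applied with a slightly smaller $z$, shows that $Z\le z$ on $\Omega_n\cap\{\Delta_k\ge h\}$ for large $n$. Letting $h\to h_k(z)$ from both sides and using Lemma 4.1 proves the second line. The third follows on letting $z\uparrow k$.

For the last assertion, note that $E_{n,m}$ is non-increasing in $m$. Compare $m$ with $\lfloor tn^{k/(k-1)}\rfloor$ and let $t\to0$ in (4.1). Then compare it with $\lfloor tn^{(k+1)/k}\rfloor$ and let $t\to\infty$ in (4.1), with $k+1$ in place of $k$. □

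**Proof of Theorem 4.2.** Let $m=\lfloor tn^2\rfloor$, so that $\{D_n\le tn^2\}=\{Z=1\}$. Since $h_2(1)=h_*$, letting $z\downarrow1$ in (4.1) shows that $\limsup P(Z=1)$ is at most the right side of (4.2). By Lemma 4.1, it now suffices to fix $h>h_*$ and show that $Z=1$ on $\Omega_n\cap\{\Delta_2\ge h\}$ for large $n$.

Carry out the construction of Lemma 4.2 with $k=2$ and $z=1$. A full run has mass $w=1/q\le1/q_0<3$, so no level is raised or lowered. The measure $\xi$ has one atom $w_j$ at the midpoint $a_j$ of each gap $J_j$. Its size is

- $1/q$ for a short gap;
- $(3-1/q)/2$ for each neighbour of a short gap;
- $1/2$ for the two end gaps;
- $1$ for every other gap.

These sizes are bounded above, and are bounded below by a positive constant that depends only on $q_0$.

Let $A$ be the matrix with entries $A_{ij}=Q_{a_j}(J_i)$, $0\le i,j\le n$. Let $A^0$ be the identity matrix, except that the column of each short gap has the entries $(1-q)/2,\ q,\ (1-q)/2$, centred on the diagonal. Then

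$$A^0\mathbf w=\mathbf b,\qquad\text{where }\mathbf w=(w_0,\dots,w_n)^\top,\quad\mathbf b=(\tfrac12,1,\dots,1,\tfrac12)^\top.$$

The matrix $A^0$ is block diagonal, with blocks of order one or three. Since $q>1/3$, the absolute row sums of its inverse are at most 3.

The columns of $A$ and $A^0$ are probability vectors, and those of $A^0$ have at most three non-zero entries. By (2.4), the $j$th columns therefore differ in $\ell^1$ norm by at most $C\{\Psi(-R/2)+1/d(a_j)\}$. Hence

$$\sum_{i,j}|A_{ij}-A^0_{ij}|\le Cn\Psi(-R/2)+Cn^{8/5}/m\to0.$$

For large $n$, then, $A$ is invertible, and $\mathbf w'=A^{-1}\mathbf b$ satisfies $\max_j|w_j'-w_j|\to0$. In particular, all the $w_j'$ are positive.

The function $V=\sum_jw_j'Q_{a_j}$ gives mass $b_i$ to $J_i$ for every $i$. So $V\in n\mathcal Q$, and $V(s_i)=i-1/2$ for $1\le i\le n$. By (1.2), $Z=1$. □

**Remark 4.1.** At $m=\lfloor(n/\log n)^2\rfloor$, the largest degree allowed in (1.1), Theorem 4.1 gives $nE_{n,m}\to1$ in probability. The least distance is thus asymptotically at least twice the absolute minimum throughout the range of (1.1).

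**Remark 4.2.** For $n^{2/5}\le m=O(n/\log n)$ we have determined the order of $E_{n,m}$, but not its constant. Also, our results concern closeness to $F_n$ only. We do not claim that the derivatives of the polynomials constructed here are good density estimators.

## 5. Numerical illustrations

Numerically, $h_*\approx2.16$. By (4.2), the limit law of $D_n/n^2$ has median $h_*\gamma_2/\log2$. The table evaluates the constants for the uniform density and for the two beta densities simulated by Babu et al. (2002). The entries come from the formulae above, not from simulation.

| Density | $g^*$ | $\gamma_2$ | Limiting median of $D_n/n^2$ |
|---|---|---|---|
| Uniform | 0.500 | $\pi/8$ | 1.23 |
| Beta(1,2) | 0.650 | $5\pi/32$ | 1.53 |
| Beta(2,4) | 0.943 | $3575\pi/16384$ | 2.14 |

Babu et al. handle other supports by first transforming the data to $[0,1]$. A continuous, strictly increasing transformation preserves uniform distances between distribution functions. Our theorems therefore apply whenever the transformation is fixed and the transformed density is Lipschitz.

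The choice of such a transformation affects neither the critical exponents $k/(k-1)$ nor the leading term in (3.2). Moreover, $\gamma_2\ge1/\pi$ by the Cauchy–Schwarz inequality. So none of these transformations brings the limiting median of $D_n/n^2$ below $h_*/(\pi\log2)\approx0.99$.

## References

Arratia, R., Goldstein, L., Gordon, L., 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. Ann. Probab. 17, 9–25.

Babu, G.J., Canty, A.J., Chaubey, Y.P., 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. J. Statist. Plann. Inference 105, 377–392.

Bennett, G., 1962. Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc. 57, 33–45.

Boas, R.P., 1954. Entire Functions. Academic Press, New York.

Choi, E., Hall, P., 1999. Data sharpening as a prelude to density estimation. Biometrika 86, 941–947.

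DeVore, R.A., Yu, X.M., 1985. Pointwise estimates for monotone polynomial approximation. Constr. Approx. 1, 323–331.

Guan, Z., 2016. Efficient and robust density estimation using Bernstein type polynomials. J. Nonparametr. Stat. 28, 250–271.

Iliev, G.L., 1980. Exact estimates for monotone interpolation. J. Approx. Theory 28, 101–112.

Mallows, C.L., 1968. An inequality involving multinomial probabilities. Biometrika 55, 422–424.

Mason, D.M., Shorack, G.R., Wellner, J.A., 1983. Strong limit theorems for oscillation moduli of the uniform empirical process. Z. Wahrsch. Verw. Gebiete 65, 83–97.

Ouimet, F., 2021. Asymptotic properties of Bernstein estimators on the simplex. J. Multivariate Anal. 185, 104784.

Passow, E., Raymon, L., 1975. The degree of piecewise monotone interpolation. Proc. Amer. Math. Soc. 48, 409–412.

Silverman, B., Brown, T., 1978. Short distances, flat triangles and Poisson limits. J. Appl. Probab. 15, 815–825.

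Slepian, D., Pollak, H.O., 1961. Prolate spheroidal wave functions, Fourier analysis and uncertainty, I. Bell System Tech. J. 40, 43–63.

Stute, W., 1982. The oscillation behavior of empirical processes. Ann. Probab. 10, 86–107.

Turnbull, B.C., Ghosh, S.K., 2014. Unimodal density estimation using Bernstein polynomials. Comput. Statist. Data Anal. 72, 13–29.

Vitale, R.A., 1975. A Bernstein polynomial approach to density function estimation. In: Puri, M.L. (Ed.), Statistical Inference and Related Topics, Vol. 2. Academic Press, New York, pp. 87–99.

Wolibner, W., 1951. Sur un polynôme d'interpolation. Colloq. Math. 2, 136–137.

Young, S.W., 1967. Piecewise monotone polynomial interpolation. Bull. Amer. Math. Soc. 73, 642–643.
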